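# A Short Proof of the Generalization Bounds for Robust Self-Supervised Training on Isotropic Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Self-Supervised (RSS) training, due to Saberi et al. (2024), learns a classifier from $m$ labeled points and $n$ unlabeled points drawn from a shifted distribution. We give a short proof of their robust and non-robust generalization bounds for linear classifiers on a symmetric, isotropic two-component Gaussian mixture in $\mathbb R^d$. The robust loss is the ramp loss induced by the Euclidean transport cost. The proof works directly with exact minimizers of the penalized objective: the curvature of the unlabeled penalty cancels the fluctuation of the labeled loss, and one inequality, obtained by completing a square, controls both. The penalty weight is computed from the data, without knowledge of the shift. In the non-robust bound, the exponent of the leading term improves from $1/4$ to $1/2$. Our constants depend only on the norm of the class mean and on the noise level, and we show that no estimator satisfies the original bounds with absolute constants.

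## 1 Introduction

Unlabeled data are often plentiful but collected under different conditions from the labeled data. Saberi et al. (2024) proposed to use them through a penalty on decision boundaries that pass close to many unlabeled points. For an isotropic Gaussian mixture, their Theorems 4.1 and 4.2 bound the robust and non-robust excess risks of the resulting estimator in terms of $m$, $n$, $d$ and the size $\alpha$ of the shift.

This paper gives a short route to both theorems. Let $r$ be the distance from a classifier to the axis of the unlabeled mixture. Suppose first that there is no shift, and ignore constants and confidence terms. For any fixed $\lambda>0$, the fluctuation of a $\gamma$-Lipschitz labeled loss is at most $\lambda r^2+\gamma^2d/(\lambda m)$. A penalty of weight $\lambda$ contributes at least $\lambda(r^2-\eta)$, where $\eta$ is its sampling error. The terms in $r^2$ cancel, and balancing the other two gives the rate $\gamma\sqrt{d\eta/m}$. If there is a shift, and it is too large, a comparison with the labeled sample mean detects it and we switch the penalty off.

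Section 1.1 reviews related work, Section 1.2 lists the contributions, and Section 1.3 fixes notation. Section 2 describes the model, Section 3 chooses the parameters, and Section 4 states the results. Complete proofs are in the appendices.

### 1.1 Prior works

Gaussian mixtures are a standard model for the sample complexity of robust classification (Schmidt et al., 2018). Carmon et al. (2019) showed that unlabeled data help in this model, and Deng et al. (2021) allowed those data to come from another domain. The closest work to ours is Saberi et al. (2024), to whom the estimator and the target bounds are due. Their analysis treats the unlabeled sample as a constraint that shrinks the set of admissible classifiers. We know of no other proof of their bounds.

Without a shift, Ţifrea et al. (2023) showed that an oracle switch between a supervised and an unsupervised estimator attains the minimax rate up to logarithmic factors. Our two-valued choice of the penalty weight follows the same idea, with the switch decided by a test in the spirit of Lepski (1990). The supervised rate $d/m$ for this model is also known (Li et al., 2017).

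Localization by a negative quadratic term is the offset method of Rakhlin & Sridharan (2015) and Liang et al. (2015); see also Vijaykumar (2021) and Kanade et al. (2022). The contraction step we use is the classical one (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). We claim none of these tools. What is new here is the use of the RSS penalty to pay for the offset.

### 1.2 Main contributions

All statements concern the isotropic model of Section 2, with constants depending on $\|\mu_0\|$ and $\sigma_0$.

(i) Theorem 4.1 proves the robust bound for the ramp loss, for all sample sizes, shifts and $\gamma>0$. The proof needs no constrained reformulation, eigenvalue estimate or random matrix theory. It cites only three textbook concentration inequalities.

(ii) Theorem 4.2 deduces the non-robust bound in a few lines, with a better exponent.

(iii) Proposition 4.4 shows that the constants in the original bounds cannot be absolute.

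We do not treat the extension to non-isotropic mixtures in the long version of Saberi et al. (2024), and we make no claim about running time.

### 1.3 Notation and definitions

Write $\|\cdot\|$ for the Euclidean norm and $z_+=\max(z,0)$. The classifier $h_\theta=\operatorname{sign}\langle\theta,\cdot\rangle$ depends only on the direction of $\theta$, so we take $\Theta$ to be the unit sphere of $\mathbb R^d$. The zero-one loss is $\ell(X,y;\theta)=\mathbf 1(y\langle\theta,X\rangle\le0)$. (The inequality is misprinted in the source.) For a transport cost $c$, the robust loss is
$$\phi_\gamma(X,y;\theta)=\sup_{Z\in\mathbb R^d}\{\ell(Z,y;\theta)-\gamma c(Z,X)\}.$$

We write $a\lesssim b$ if $a\le Cb$ for some $C$ depending only on $\|\mu_0\|$ and $\sigma_0$, defined below. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$. Given $\delta\in(0,1)$, put $t=\log(10/\delta)$. For $\delta\le1/2$ we have $t\le5\log(1/\delta)$.

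## 2 Problem definition

Under $P_0$, the label $y$ is uniform on $\{\pm1\}$ and $X\mid y\sim\mathcal N(y\mu_0,\sigma_0^2I)$. We observe independent samples
$$(X_i,y_i)_{i=1}^m\sim P_0^m,\qquad (X'_j)_{j=1}^n\sim\Big(\tfrac12\mathcal N(\mu_1,\sigma_1^2I)+\tfrac12\mathcal N(-\mu_1,\sigma_1^2I)\Big)^n,$$
where $\|\mu_1-\mu_0\|\le\alpha$ and $|\sigma_1-\sigma_0|\le\alpha$. Replacing $\alpha$ by $O(\alpha)$ here only changes constants.

Let $L(\theta)=\mathbb E_{P_0}\phi_\gamma(X,y;\theta)$ and $R(\theta)=\mathbb E_{P_0}\ell(X,y;\theta)$, and let $\mathcal E(\theta)=L(\theta)-\min_\Theta L$. An RSS estimator $\hat\theta^{\rm RSS}$ is any minimizer over $\Theta$ of
$$\underbrace{\frac1m\sum_{i=1}^m\phi_\gamma(X_i,y_i;\theta)}_{\hat L(\theta)}+\lambda\,\underbrace{\frac1n\sum_{j=1}^n\phi_{\gamma'}\big(X'_j,h_\theta(X'_j);\theta\big)}_{\hat U(\theta)}.\tag{1}$$

We use the cost $\|Z-X\|^q$ in the labeled term and $\|Z-X\|^p$ in the unlabeled term, with $p\in\{1,2\}$ arbitrary. The main case is $q=1$. It gives the $\gamma$-Lipschitz ramp loss, which Saberi et al. use in their simulations. The proof also covers $q=2$ provided $\gamma\ge1$, and we assume $\gamma\geq1$ whenever $q=2$.

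The task is to compute parameters from the samples so that, with probability $1-\delta$, the robust and non-robust excess risks are respectively of order
$$\mathrm B_{\rm rob}=\gamma\sqrt{\frac{2d}m\Big(\alpha(\|\mu_0\|^2+\sigma_0^2)+\sqrt{\tfrac{2d}{2n+m}}+\sqrt{\tfrac{2\log(1/\delta)}{2n+m}}\Big)}+\sqrt{\tfrac{2\log(1/\delta)}m},$$
$$\mathrm B_{\rm std}=\frac{e^{-\|\mu_0\|^2/4\sigma_0^2}}{\sqrt{2\sigma_0\sqrt{2\pi}}}\Big((\|\mu_1\|^2+\sigma_1^2)\frac{2d\alpha}m+\frac{4d}m\sqrt{\tfrac{2d+2\log(1/\delta)}{2n+m}}\Big)^{1/4}+\sqrt{\tfrac{2\log(1/\delta)}m}.$$
In the first problem $\gamma$ is given. In the second it may be chosen.

## 3 Proposed method: choosing the RSS parameters

We always take $\gamma'=1$. In the supremum defining $\phi_\gamma$, the adversary either leaves $X$ in place or moves it to the nearest misclassified point. With $W_i=y_iX_i\sim\mathcal N(\mu_0,\sigma_0^2I)$, this gives
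$$\begin{aligned}\hat L(\theta)&=\frac1m\sum_i\psi(\langle\theta,W_i\rangle),&\psi(z)&=(1-\gamma z_+^q)_+,\\ \hat U(\theta)&=\frac1n\sum_j\chi(\langle\theta,X_j'\rangle),&\chi(z)&=(1-|z|^p)_+.\end{aligned}$$
Both functions take values in $[0,1]$. The function $\psi$ is $2\gamma$-Lipschitz and $\chi$ is $2$-Lipschitz. Let $\mathcal M_\lambda$ be the set of minimizers of (1), which is nonempty and compact.

**Definition 3.1 (Choice of $\lambda$).** If $n\le m$ or $m=1$, set $\lambda=0$. Otherwise compute
$$\eta=\frac dn+\sqrt{\frac tn},\qquad\Lambda=\gamma\sqrt{\frac d{m\eta}},\qquad\xi=\max(\gamma,1)\sqrt{\frac dm}+\sqrt{\frac{2t}m},$$
$$\bar W=\frac1m\sum_iW_i,\qquad\hat\sigma^2=\frac1{(m-1)d}\sum_i\|W_i-\bar W\|^2.$$
Set $\lambda=\Lambda$ if
$$T(\theta):=\big\|\,\|\bar W\|\theta-\bar W\,\big\|\le6\hat\sigma\xi\quad\text{for every }\theta\in\mathcal M_\Lambda,\tag{2}$$
and set $\lambda=0$ otherwise.

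In words, we keep the penalized solution unless it visibly disagrees with the labeled mean. The rule uses none of $\alpha,\mu_0,\mu_1,\sigma_0,\sigma_1$.

## 4 Theoretical guarantees and generalization bounds

Both bounds are governed by
$$\Delta=\frac dm\left(\alpha+\sqrt{\frac{d+t}{2n+m}}\right).$$

**Theorem 4.1 (Robust learning).** *In the setting of Section 2, let $m,n,d\ge1$, $\alpha\ge0$, $\delta\in(0,1)$ and $\gamma>0$, with $\gamma\ge1$ if $q=2$. Take $\gamma'=1$ and $\lambda$ from Definition 3.1. With probability at least $1-\delta$, every RSS estimator satisfies*
$$L(\hat\theta^{\rm RSS})-\min_\Theta L\ \lesssim\ \gamma\sqrt\Delta+\sqrt{t/m}.$$

The proof is in Appendix A. At $\gamma=1$ the robust and non-robust excess risks are comparable, which gives the second result.

**Theorem 4.2 (Non-robust learning).** *In the setting of Theorem 4.1, let $\sigma_0>0$ and take $\gamma=1$. With probability at least $1-\delta$, every RSS estimator satisfies*
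$$R(\hat\theta^{\rm RSS})-\min_\Theta R\ \lesssim\ \min\{\Delta^{1/2},\Delta^{1/4}\}+\sqrt{t/m}.$$

In the usual range $\delta\le1/2$, these are the bounds $O(\mathrm B_{\rm rob})$ and $O(\mathrm B_{\rm std})$, with the factors involving means and variances counted as constants. One such factor, $\|\mu_1\|^2+\sigma_1^2$, is at least $\sigma_0^2/4$ when $\alpha\le\sigma_0/2$. For larger shifts, a lower bound on it enters the comparison with $\mathrm B_{\rm std}$. Appendix C shows that this is unavoidable.

**Corollary 4.3.** *In Theorem 4.2, fix $\delta$, $\|\mu_0\|$ and $\sigma_0$. With probability at least $1-\delta$, the excess risk is*

1. *$O(d/m+m^{-1/2})$ if $\alpha\le d/m$ and $n\ge m^2/d$;*
2. *$O(m^{-1/2})$, independently of $d$, if $\alpha\le1/d$ and $n\ge d^3$;*
3. *$O(\epsilon+m^{-1/2})$ if $\alpha=0$, $m\ge d/\epsilon$ and $n\ge d/\epsilon^2$.*

Parts 1 and 3 improve on the distribution-free rate $\sqrt{d/m}$, but Step 1 of our proof shows that $\lambda=0$ already achieves them. Part 2 is where the unlabeled data matter.

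Finally, the $O(\cdot)$ in the original theorems has to depend on the mixture, even when the noise level is normalized.

**Proposition 4.4.** *Let $\alpha=0$, $\sigma_0=\gamma=1$ and $\delta=1/10$. For every $C_0>0$ and every estimator with values in $\Theta$, there are $m,n,d,\mu_0$ for which the robust excess risk exceeds $C_0\mathrm B_{\rm rob}$ with probability greater than $\delta$. The same holds for the non-robust excess risk and $C_0\mathrm B_{\rm std}$.*

The proof is in Appendix C.

## 5 Conclusion

For isotropic Gaussian mixtures, the RSS bounds follow from the quadratic growth of the population losses, one offset inequality, and a test that guards against large shifts. In Step 2 of the proof, Gaussianity matters only through curvature and second moments, which suggests trying the same argument on other cluster models.

## Appendix A: Proofs of the theorems

We use the two lemmas of Appendix B and three standard facts.

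- **(F1)** (McDiarmid, 1989.) If a function of $N$ independent variables changes by at most $b/N$ when one variable changes, then it exceeds its mean by more than $b\sqrt{t/(2N)}$ with probability at most $e^{-t}$.
- **(F2)** (Vershynin, 2018, Theorem 8.3.23, with (F1).) For $m$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-t}$, the empirical and true measures of all closed half-spaces differ by at most $C\sqrt{d/m}+\sqrt{t/(2m)}$. Here $C$ is absolute.
- **(F3)** (Laurent & Massart, 2000, Lemma 1.) A chi-square variable with $\nu$ degrees of freedom exceeds $\nu+2\sqrt{\nu t}+2t$ with probability at most $e^{-t}$. It falls below $\nu-2\sqrt{\nu t}$ with probability at most $e^{-t}$.

### Proof of Theorem 4.1

If $\mu_0=0$, all classifiers have the same risk. If $\sigma_0=0$ and $\mu_0\neq0$, then $\hat L=L$ and (2) accepts only $\theta=\mu_0/\|\mu_0\|$, so the excess risk is zero. Assume from now on that $\mu_0\ne0$ and $\sigma_0>0$, and put
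$$u=\frac{\mu_0}{\|\mu_0\|},\quad\kappa=\min(\gamma,1),\quad\rho=\sqrt{\frac dm},\quad\tau=\sqrt{\frac tm},\quad\bar\alpha=\min(\alpha,1).$$
By Lemma B.1(a),
$$\mathcal E(\theta)\asymp\kappa\|\theta-u\|^2\lesssim\kappa.\tag{3}$$
The theorem is therefore trivial unless $t\le m/16$ and $d\le2n+m$, which we assume. Let $D=L-\hat L$, and note that $\mathbb E\|W_i\|^2\lesssim d$.

**Step 1: without the penalty.** We show that every $\theta\in\mathcal M_0$ satisfies
$$\mathcal E(\theta)\lesssim\min\{A_0,\ \gamma\rho^{3/2}\}+\tau,\qquad A_0:=\gamma^2\rho^2/\kappa.\tag{4}$$

Since $\hat L(\theta)\le\hat L(u)$, we have $\mathcal E(\theta)\le D(\theta)-D(u)$. By (3), we can fix $a\asymp\kappa$ with $a\|\cdot-u\|^2\le\mathcal E(\cdot)/2$ on $\Theta$. Lemma B.2, centered at $u$, then gives $\mathcal E(\theta)\lesssim A_0+\tau$.

The function $\psi$ is an average of indicators $\mathbf 1(z\le b)$, with $b$ drawn from the probability density $-\psi'$. So (F2) also gives $\mathcal E(\theta)\le2\sup_\Theta|D|\lesssim\rho+\tau$.

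Together with (3), this yields $\mathcal E(\theta)\lesssim\min\{A_0,\rho,\kappa\}+\tau$. If $\gamma\ge1$, the minimum is at most $\sqrt{A_0\rho}=\gamma\rho^{3/2}$. If $\gamma<1$, it is at most $\gamma\min(\rho^2,1)\le\gamma\rho^{3/2}$. This proves (4).

If $n\le m$, then $\lambda=0$ and $\rho^3\le\sqrt3\,\Delta$, so we are done. Assume $n>m$.

**Step 2: with the penalty.** We show that every $\theta\in\mathcal M_\Lambda$ satisfies
$$\mathcal E(\theta)\lesssim A_1+\tau,\qquad A_1:=\kappa\bar\alpha^2+\gamma\rho\sqrt\eta.\tag{5}$$

If $\alpha>\alpha_0:=\frac12\min(\|\mu_0\|,\sigma_0)$, this follows from (3). Otherwise let $w=\mu_1/\|\mu_1\|$, $r(\theta)=\min_\pm\|\theta\pm w\|$ and $U=\mathbb E\hat U$. Lemma B.1(b) gives $U(\theta)-U(w)\ge2c_1r(\theta)^2$ for some $c_1\asymp1$.

Apply Lemma B.2, centered at $w$, to the unlabeled sample with $a=c_1$ and to the labeled sample with $a=c_1\Lambda$. For some $C\lesssim1$ and all $\theta\in\Theta$,
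$$\begin{aligned}\hat U(\theta)-\hat U(w)&\ge c_1r(\theta)^2-C\eta,\\ D(\theta)-D(w)&\le c_1\Lambda r(\theta)^2+C\gamma^2\rho^2/\Lambda+\sqrt2\,\tau.\end{aligned}$$
For $\theta\in\mathcal M_\Lambda$, compare the objective (1) at $\theta$ and at $w$. The terms in $r(\theta)^2$ cancel:
$$\begin{aligned}L(\theta)-L(w)&\le D(\theta)-D(w)-\Lambda\big(\hat U(\theta)-\hat U(w)\big)\\&\le C\big(\gamma^2\rho^2/\Lambda+\Lambda\eta\big)+\sqrt2\,\tau\\&=2C\gamma\rho\sqrt\eta+\sqrt2\,\tau.\end{aligned}$$
Since $\|w-u\|\le2\alpha/\|\mu_0\|\lesssim\bar\alpha$, (3) gives $\mathcal E(w)\lesssim\kappa\bar\alpha^2$. Adding the two bounds proves (5).

**Step 3: the test achieves the smaller bound.** The variables $m\|\bar W-\mu_0\|^2/\sigma_0^2$ and $(m-1)d\hat\sigma^2/\sigma_0^2$ are chi-square with $d$ and $(m-1)d\ge8t$ degrees of freedom. By (F3),
$$\|\bar W-\mu_0\|\le\sigma_0\xi,\qquad\sigma_0/2\le\hat\sigma\le2\sigma_0.$$
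The triangle inequality then gives, for all $\theta\in\Theta$,
$$\big|\,T(\theta)-\|\mu_0\|\,\|\theta-u\|\,\big|\le2\sigma_0\xi.$$
Note also that $A_0\le\kappa\xi^2\lesssim A_0+\tau$.

- If (2) holds, every $\theta\in\mathcal M_\Lambda$ has $\|\mu_0\|\|\theta-u\|\le14\sigma_0\xi$. By (3), $\mathcal E(\theta)\lesssim A_0+\tau$, and (5) holds as well.
- If (2) fails, some $\theta\in\mathcal M_\Lambda$ has $\|\mu_0\|\|\theta-u\|>\sigma_0\xi$. By (3) and (5), $A_0\lesssim\mathcal E(\theta)\lesssim A_1+\tau$. The rule takes $\lambda=0$, and (4) applies.

In both cases, bounding a minimum by a geometric mean,
$$\mathcal E(\hat\theta^{\rm RSS})\lesssim\min(A_0,A_1)+\tau\le\sqrt{A_0\kappa\bar\alpha^2}+\gamma\rho\sqrt\eta+\tau=\gamma\rho(\bar\alpha+\sqrt\eta)+\tau.$$
We have $\bar\alpha\le\sqrt\alpha$. Since $d\le2n+m\le3n$, we also have $\eta\lesssim\sqrt{(d+t)/(2n+m)}$. Hence the right side is $\lesssim\gamma\sqrt\Delta+\tau$.

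The three steps fail with probability at most $3e^{-t}$, $4e^{-t}$ and $3e^{-t}$, for a total of $\delta$. ∎

### Proof of Theorem 4.2 and Corollary 4.3

The case $\mu_0=0$ is trivial. Otherwise, at $\gamma=1$, Lemma B.1(a) gives $R(\theta)-\min_\Theta R\asymp\mathcal E(\theta)$. By Theorem 4.1, the excess risk is $\lesssim\sqrt\Delta+\sqrt{t/m}$. It is also at most $1$, and $\min(\sqrt\Delta,1)\le\Delta^{1/4}$. This proves the theorem. In the three cases of the corollary, $\Delta$ is $O(d^2/m^2)$, $O(1/m)$ and $O(\epsilon^2)$, respectively. ∎

## Appendix B: Auxiliary lemmas

We keep the notation of Appendix A. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\Phi$ the standard normal distribution function.

**Lemma B.1 (Curvature).** *Let $\mu_0\ne0$ and $\sigma_0>0$. For all $\theta\in\Theta$:*

*(a) $L(\theta)-L(u)\asymp\kappa\|\theta-u\|^2$ and $R(\theta)-R(u)\asymp\|\theta-u\|^2$.*

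*(b) If $\alpha\le\alpha_0$, then $U(\theta)-U(w)\gtrsim\min_\pm\|\theta\pm w\|^2$.*

*Proof.* (a) We have $L(\theta)=g(\langle\theta,\mu_0\rangle)$, where $g=\psi*\varphi_{\sigma_0}$, so
$$-g'(x)=\int(-\psi'(z))\,\varphi_{\sigma_0}(z-x)\,dz.$$
If $\gamma\ge1$, the probability density $-\psi'$ is supported in $[0,1]$. If $\gamma<1$, it equals $\gamma$ on $(0,1)$ and is at most $\gamma$ everywhere. In both cases $-g'(x)\asymp\kappa$ for $|x|\le\|\mu_0\|$. Now integrate, using
$$\|\mu_0\|-\langle\theta,\mu_0\rangle=\tfrac12\|\mu_0\|\,\|\theta-u\|^2.$$
The same argument applies to $R(\theta)=\Phi(-\langle\theta,\mu_0\rangle/\sigma_0)$.

(b) The assumption gives $\|\mu_1\|\asymp1$ and $\sigma_1\asymp1$. Since $\chi$ is even, $U(\theta)=k(|\langle\theta,\mu_1\rangle|)$ with $k=\chi*\varphi_{\sigma_1}$. For $0\le x\le\|\mu_1\|$,
$$\begin{aligned}-k'(x)&=\int_0^1pz^{p-1}\big[\varphi_{\sigma_1}(z-x)-\varphi_{\sigma_1}(z+x)\big]\,dz\\&=\int_0^1pz^{p-1}\varphi_{\sigma_1}(z+x)\big(e^{2zx/\sigma_1^2}-1\big)\,dz\ \gtrsim\ x.\end{aligned}$$
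Integrating gives
$$U(\theta)-U(w)\gtrsim1-\langle\theta,w\rangle^2\ge1-|\langle\theta,w\rangle|=\tfrac12\min_\pm\|\theta\pm w\|^2.\qquad∎$$

**Lemma B.2 (Offset inequality).** *Let $V,V_1,\dots,V_N$ be i.i.d. in $\mathbb R^d$, let $f:\mathbb R\to[0,1]$ be $K$-Lipschitz, and put*
$$G(\theta)=\mathbb Ef(\langle\theta,V\rangle)-\frac1N\sum_if(\langle\theta,V_i\rangle).$$
*Fix a center $w\in\Theta$ and $a>0$. With probability at least $1-2e^{-t}$, for all $\theta\in\Theta$,*
$$G(\theta)-G(w)\le a\min_\pm\|\theta\pm w\|^2+\frac{K^2\,\mathbb E\|V\|^2}{aN}+\sqrt{\frac{2t}N}.$$

*Proof.* Fix $v\in\{w,-w\}$ and let $M=\sup_\theta\{G(\theta)-G(w)-a\|\theta-v\|^2\}$. Changing one sample changes $M$ by at most $2/N$. By (F1) and a union bound over $v$, it suffices to show that $\mathbb EM\le K^2\mathbb E\|V\|^2/(aN)$.

We have $\mathbb EG(w)=0$. Symmetrize with an independent copy of the sample and independent uniform signs $\varepsilon_i$, giving half of the offset to each copy:
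$$\mathbb EM\le\mathbb E\sup_\theta\Big\{\frac2N\sum_i\varepsilon_if(\langle\theta,V_i\rangle)-a\|\theta-v\|^2\Big\}.$$
For any bounded functions $H$ and $z$ on $\Theta$,
$$\begin{aligned}\sup(H+f\circ z)+\sup(H-f\circ z)&\le\sup_{\theta,\theta'}\big\{H(\theta)+H(\theta')+K|z(\theta)-z(\theta')|\big\}\\&=\sup(H+Kz)+\sup(H-Kz),\end{aligned}$$
where the equality uses the symmetry between $\theta$ and $\theta'$. Apply this to one sign $\varepsilon_i$ at a time, conditionally on everything else. It replaces each $f(\langle\theta,V_i\rangle)$ by $K\langle\theta,V_i\rangle$. With $S=\frac1N\sum_i\varepsilon_iV_i$, completing the square gives
$$\mathbb EM\le\mathbb E\sup_\theta\big\{2K\langle\theta,S\rangle-a\|\theta-v\|^2\big\}\le\mathbb E\Big[2K\langle v,S\rangle+\frac{K^2\|S\|^2}a\Big]=\frac{K^2\,\mathbb E\|V\|^2}{aN}.\qquad∎$$

## Appendix C: The constants cannot be absolute

This appendix is not used in the proofs of the theorems. The argument is a standard averaging over a prior, of the kind used by Schmidt et al. (2018).

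### Proof of Proposition 4.4

Fix $s>0$. Take $n=m$, $d=\lceil30s^2m\rceil$ and $\mu_0=\mu_1=su$, with $u$ uniform on $\Theta$. Reveal the labels of the unlabeled points, and let $\tilde W\sim\mathcal N(su,I/(2m))$ be the signed mean of all $2m$ points.

The posterior density of $u$ is proportional to $\exp(2ms\langle u,\tilde W\rangle)$, so the posterior mean is a nonnegative multiple of $\tilde W$. Hence any estimator satisfies
$$\mathbb E\langle\hat\theta,u\rangle\le\mathbb E\frac{\langle\tilde W,u\rangle}{\|\tilde W\|}\longrightarrow\frac s{\sqrt{s^2+15s^2}}=\frac14\qquad(m\to\infty).$$
Markov's inequality for $1+\langle\hat\theta,u\rangle$ gives $\mathbb P(\langle\hat\theta,u\rangle>1/2)\le5/6+o(1)$. So for all large $m$, there is a fixed $u$ for which $\langle\hat\theta,u\rangle\le1/2$ with probability greater than $1/10$. Consider this event.

- For $s\le1$, the robust excess risk is at least $g(s/2)-g(s)\ge\varphi_1(1)s/2$. On the other hand, $\lim_m\mathrm B_{\rm rob}=O(s^{3/2})$. Take $s$ small and then $m$ large.
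- The non-robust excess risk is at least $\Phi(-s/2)-\Phi(-s)$, which equals $e^{-s^2/8+O(\log s)}$ as $s\to\infty$. On the other hand, $\lim_m\mathrm B_{\rm std}=O(s^{3/4}e^{-s^2/4})$. Take $s$ large and then $m$ large. ∎

The same argument explains the role of $\|\mu_1\|^2+\sigma_1^2$ for large shifts. Take $s=\sigma_0=\alpha=1$, $\mu_1=0$ and $d=15m$. Only the $m$ labeled points now carry information about $u$. For large $m$, the excess risk therefore stays above a positive constant with probability greater than $1/10$. Yet $\mathrm B_{\rm std}\to0$ as $\sigma_1\to0$, $m\to\infty$ and $n/m\to\infty$.
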